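# A Short Proof of the Stability Threshold for Redundancy-$d$ Systems with Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ unit-speed processor-sharing servers with Poisson arrivals of rate $\lambda$. Each job is replicated to $d$ uniformly chosen servers and leaves when one replica completes. The replica sizes $X_1,\dots,X_d$ may have any joint distribution. Raaijmakers, Borst and Boxma found that the fluid-limit model is stable if $\tilde\rho=d\lambda\,\mathbb E[\min_i X_i]/N$ is below one, and unstable if it is above one. We give a short, self-contained proof that follows only the longest and the shortest queue. For $\tilde\rho<1$, a single integration shows that fluid with finite initial work drains by an explicit time. For $\tilde\rho>1$, a first-crossing argument shows that every fluid limit grows linearly. We also prove their two conjectures, which state that the stochastic system has the same threshold. The critical case $\tilde\rho=1$ is not treated.

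**Keywords:** redundancy, processor sharing, stability, fluid limit, Lyapunov function

## 1. Introduction

Sending a job to several servers and keeping the first answer may reduce its delay, but the effort spent on the cancelled replicas is lost. How much is lost depends on the state of the system, so even the largest sustainable arrival rate is hard to identify. We study this question for redundancy-$d$ systems with processor-sharing (PS) servers. Results for other disciplines are surveyed in [5].

*Anton et al.* [3] determined the threshold for exponential job sizes, with either independent or identical replicas. In [4] they treated identical replicas with a light-tailed distribution without atoms.

*Raaijmakers et al.* [1] allowed an arbitrary joint distribution of the replica sizes and identified the relevant load,
$$\tilde\rho=\frac{d\lambda}{N}\,\mathbb E[\min\{X_1,\dots,X_d\}].$$
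Their main result [1, Lemmas 2 and 3] is that $\tilde\rho\le1$ is necessary, and $\tilde\rho<1$ sufficient, for stability of the fluid-limit models of the system and of two bounding systems. The corresponding statements for the stochastic system are their Conjectures 1 and 2. The fluid criterion also appears in the journal version [2]; our comparisons and statement numbers refer to [1]. Table 1 gives an overview.

| Replica sizes | Fluid-limit model | Stochastic system |
|---|---|---|
| Exponential, i.i.d. or identical | [1] | [3] |
| Identical, light-tailed, no atoms | [1] | [4] |
| Arbitrary joint distribution | [1]; Theorem 1 below | Conjectured in [1]; Theorem 2 below |

*Table 1: Sources for the threshold $\tilde\rho=1$ under PS.*

The argument in [1] has five ingredients:

1. a sample-path comparison with the two bounding systems;
2. convergence of these systems to a fluid equation;
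3. monotonicity of its solutions in the initial state;
4. preservation of symmetry along solutions;
5. the known behavior of the fluid $M/G/1$ PS queue.

The present proof uses none of these. It rests on the fact that every job progresses at a speed between the reciprocals of the longest and the shortest queue length. The longest queue therefore satisfies a scalar integral inequality. Dividing this inequality by the queue length and integrating gives stability. In overload, the shortest queue cannot cross a line of small slope from above, which gives instability. The only probabilistic input consists of basic properties of the Poisson process.

The instability argument works on sample paths, so it also proves Conjecture 1 of [1]. A separate short argument, with an explicit Lyapunov function, proves Conjecture 2. We are not aware of earlier proofs of these conjectures for general replica sizes.

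Several ideas are borrowed. Using attained service as a clock is standard for a single PS queue, see *Gromoll et al.* [6], and for one server our integration is conservation of work. The growth condition (4) comes from the overloaded PS queue of *Jean-Marie and Robert* [7]; see also *Puha et al.* [8]. The Riemann-sum estimate in Lemma 2 is a one-sided form of the one in the appendix of [1], which follows *Egorova* [9]. Lyapunov functions that integrate tails of residual sizes were used for bandwidth-sharing fluid models by *Paganini et al.* [10] and *Fu and Williams* [11]. *Bramson* [12] used a separate Lyapunov term for large residual sizes. Our smoothed maximum is the usual exponential potential from load balancing.

Section 2 describes the model. Section 3 proves the fluid result and then the stochastic result, and Section 4 concludes. For completeness, the appendix derives the fluid equation, although no proof in Section 3 depends on that derivation.

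## 2. Model description

There are $N$ PS servers of unit speed, and jobs arrive according to a Poisson process of rate $\lambda>0$. Each job has a *class* $S$, which is a uniformly chosen set of $d$ servers. It places one replica at each server in $S$. The replica sizes $(X_1,\dots,X_d)\in[0,\infty)^d$ have an arbitrary joint distribution and are independent of $S$. Classes and size vectors are i.i.d. across jobs and independent of the arrival times. When one replica completes, all replicas of that job leave. Initially there are finitely many jobs.

We write
$$Y=\min\{X_1,\dots,X_d\},\qquad \bar F(x)=\mathbb P(Y>x),\qquad M=\binom Nd,\qquad a=\frac{d\lambda}{N}.$$
Each class has arrival rate $\lambda/M$, each server has arrival rate $a$, and $\tilde\rho=a\,\mathbb E[Y]\in[0,\infty]$.

The *residual size* of a job is the smallest remaining size among its replicas. It equals $Y$ on arrival, and the job leaves when it reaches zero. The rate at which it decreases is the *speed* of the job.

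Let $Z_j(t,x)$ be the number of jobs at server $j$ at time $t$ with residual size greater than $x$. The queue length $Q_j(t)=Z_j(t,0)$ is taken right-continuous. We put $Q^+=\max_jQ_j$ and $Q^-=\min_jQ_j$, and use the same notation for fluid queue lengths.

## 3. Stability analysis

Sections 3.1 and 3.2 introduce the systems and fluid models covered by the result of [1]. Section 3.3 contains its complete proof. Section 3.4 turns to the two conjectures.

### 3.1. Lower- and upperbound systems

In the *lowerbound system* of [1], a class-$S$ job has speed $1/\min_{j\in S}Q_j$. In the *upperbound system* it has speed $1/\max_{j\in S}Q_j$. In the original system its speed is $1/Q_j$ for a server $j\in S$ holding a smallest remaining replica. Hence, in all three systems,
$$\frac1{Q^+(t)}\ \le\ \text{speed of any job present at time }t\ \le\ \frac1{\max\{Q^-(t),1\}}. \tag{1}$$
Here each system is described by its own queue lengths. We never compare one system with another, and (1) lets us treat all three at once.

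### 3.2. Fluid-limit models

A fluid-limit model may mean the solutions of a fluid equation or the limits of scaled sample paths. We cover both. Let $G$ be a distribution on $(0,\infty)$, describing initial residual sizes, with tail $\bar G$. We set $1/0=\infty$, and all tail functions vanish at $\infty$.

**Definition 1.** A *fluid-model solution* is a family of continuous functions $y_S\ge0$, on a time interval starting at $0$, such that
$$y_S(t)=y_S(0)\,\bar G(\eta_S(0,t))+\frac\lambda M\int_0^t\bar F(\eta_S(s,t))\,ds,\qquad \eta_S(s,t)=\int_s^t\frac{du}{r_S(u)}. \tag{2}$$
Here $q_j=\sum_{S\ni j}y_S$. For the lowerbound system $r_S=\min_{j\in S}q_j$, and for the upperbound system $r_S=\max_{j\in S}q_j$.

This is Equation (4) of [1]. Remark 1 deals with the convention for empty classes.

**Definition 2.** Take copies $n=1,2,\dots$ of any one of the three systems, with common arrivals and arbitrary initial states. A *fluid limit* is a finite function $q=(q_1,\dots,q_N)$ such that, along some subsequence, $Q^n_j(nt)/n\to q_j(t)$ for all $j$ and all $t\ge0$. The subsequence may depend on the sample path.

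We measure the initial work by
$$w=\int_0^\infty H(x)\,dx.$$
For a fluid-model solution, $H=q^+(0)\bar G$. For a fluid limit, $H$ is any finite nonincreasing function such that $\limsup_n Z^n_j(0,x)/n\le H(x)$ along the subsequence, for all $j$ and $x\ge0$.

If the initial residual sizes are sampled from $G$, as in [1], one can again take $H=q^+(0)\bar G$. Then $w<\infty$ whenever $G$ has finite mean. Finite initial work is implicit in [1], since even a single server cannot clear infinite work in finite time.

We use the strong law of large numbers for countably many Poisson processes. Almost surely, for all classes $S$, all rational $x$ and all $0\le s<t$,
$$\frac1n\,\#\{\text{class-}S\text{ arrivals in }(ns,nt]\text{ with }Y>x\}\ \longrightarrow\ \frac\lambda M(t-s)\bar F(x). \tag{3}$$

### 3.3. Stability conditions for fluid-limit models

As $c\downarrow0$, the ratio $(1-\mathbb E[e^{-cY}])/c$ increases to $\mathbb E[Y]$. So if $\tilde\rho>1$, we can fix $c>0$ with
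$$a\,\bigl(1-\mathbb E[e^{-cY}]\bigr)>c. \tag{4}$$

The following theorem is the main result of [1], with explicit bounds added. Its statements about fluid limits hold almost surely, simultaneously for all fluid limits.

**Theorem 1.** *Consider the original, the lowerbound or the upperbound system.*

*(i) Let $\tilde\rho>1$. Every fluid limit satisfies $q^-(t)\ge ct$ for all $t\geq 0$. Every fluid-model solution with $q^-(t_0)>0$ satisfies $q^-(t)\ge c(t-t_0)$ for all $t\ge t_0$.*

*(ii) Let $\tilde\rho<1$. Every fluid limit and every fluid-model solution with $w<\infty$ satisfies*
$$q^+(t)=0\qquad\text{for all }t>\frac{w}{1-\tilde\rho}.$$

We start with the necessary condition. The relevant observation is that a job arriving at time $s>0$, and served at speed $1/(cu)$ at each time $u$, would leave at time $se^{cY}$.

**Lemma 1.** *Let $c>0$ satisfy (4).*

*(a) A fluid-model solution with $q^-(t_0)>0$ satisfies $q^-(t)>c(t-t_0)$ for all $t\ge t_0$.*

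*(b) There is an almost surely finite random time $\Theta$, depending only on the arrivals, such that $Q^-(t)\ge c(t-\Theta)$ for all $t\ge0$, in all three systems and for every initial state.*

*Proof.* (a) Measure time from $t_0$, and suppose that $t>0$ is the first time with $q^-(t)\le ct$. Then $r_S(u)\ge q^-(u)>cu$ for $0\le u<t$, so $\eta_S(s,t)\le c^{-1}\log(t/s)$. Keep only the arrivals after $t_0$ in (2), and sum over $S\ni j$. For every $j$ this gives
$$q_j(t)\ge a\int_0^t\mathbb P(se^{cY}>t)\,ds=at\,\bigl(1-\mathbb E[e^{-cY}]\bigr)>ct,$$
a contradiction.

(b) We repeat this argument on sample paths. Extend the arrival process to negative times. Let $D_j(t)$ count the jobs sent to server $j$ whose arrival time $U$ satisfies $0<U\le t<Ue^{cY}$. The points $U>0$ form a Poisson process of rate $a$. By the mapping theorem, the points $Ue^{cY}$ form a Poisson process of rate $a\,\mathbb E[e^{-cY}]$. Thus $D_j(t)/t$ converges almost surely to the left side of (4). Hence, for some constant $T>0$, the event
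$$A_1=\{D_j(t)>ct\text{ for all }j\text{ and all }t\ge T\}$$
has positive probability.

Choose $\delta\in(0,1)$ with $\bar F(2\delta)>0$, and an integer $K>\max\{cT,T/\delta\}$. Let $A_2$ be the event that every server receives at least $K$ jobs with $Y>2\delta$ during $(-\delta,0]$. The two events concern disjoint time intervals, so $\mathbb P(A_1\cap A_2)>0$.

On $A_1\cap A_2$, consider a system started in any state at or before time $-1$. By (1), the jobs in $A_2$ have residual size above $\delta$ at time $0$. While all of them are present, speeds are at most $1/K$, so none of them leaves before time $K\delta>T$. Therefore $Q^-(t)\ge K>ct$ on $[0,T]$.

Suppose that $t>T$ is the first time with $Q^-(t)\le ct$. By (1), speeds at times $u\in(0,t)$ are at most $1/(cu)$. So $Q_j(t)\ge D_j(t)>ct$ for every $j$, a contradiction. Thus $Q^-(t)>ct$ for all $t\ge0$.

The arrival process consists of i.i.d. blocks of unit length, so it is ergodic under the unit shift. Almost surely, $A_1\cap A_2$ therefore occurs with the time origin moved to some integer $\Theta\ge1$. ∎

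The sufficient condition follows from one inequality for the longest queue. Put
$$\eta(s,t)=\int_s^t\frac{du}{q^+(u)}\in[0,\infty],$$
and write $g(x-)$ for the left limit of $g$ at $x$.

**Lemma 2.** *Let $w<\infty$. Every fluid-model solution, and on the event (3) every fluid limit, satisfies*
$$q^+(t)\le H(\eta(0,t)-)+a\int_0^t\bar F(\eta(s,t)-)\,ds,\qquad t>0. \tag{5}$$

*Proof.* For a fluid-model solution, $r_S\le q^+$ gives $\eta_S\ge\eta$. Now sum (2) over $S\ni j$ and maximize over $j$.

For a fluid limit, let
$$\eta^n(s,t)=\int_{ns}^{nt}\frac{du}{\max\{Q_1^n(u),\dots,Q_N^n(u),1\}}.$$
Fatou's lemma gives $\liminf_n\eta^n(s,t)\ge\eta(s,t)$. By (1), a job present at both times $ns$ and $nt$ had residual size greater than $\eta^n(s,t)$ at time $ns$. For any rational $x<\eta(s,t)$ and all large $n$, this residual size exceeds $x$.

Apply this with $s=0$ to the initial jobs. Apply it with $s=t_l:=lt/k$ to the arrivals in $(nt_{l-1},nt_l]$, for $l=1,\dots,k$. Using (3) and letting each $x$ increase to its bound, we obtain
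$$q_j(t)\le H(\eta(0,t)-)+\frac{at}{k}\sum_{l=1}^k\bar F(\eta(t_l,t)-).$$
The last term is a Riemann sum of a bounded monotone function. Letting $k\to\infty$ gives (5). ∎

*Proof of Theorem 1.* Part (i) follows from Lemma 1, since its part (b) gives $Q_j^n(nt)/n\ge ct-c\Theta/n$.

For part (ii), fix $T>w/(1-\tilde\rho)$ and let
$$\sigma=\inf\{s\in[0,T]:\eta(s,T)<\infty\}.$$
Then $q^+>0$ almost everywhere on $(\sigma,T)$, and $\eta(s,t)=\infty$ whenever $s<\sigma<t\le T$. Divide (5) by $q^+(t)$, integrate over $(\sigma,T)$, and exchange the order of integration:
$$T-\sigma\le\int_\sigma^T H(\eta(0,t)-)\frac{dt}{q^+(t)}+a\int_\sigma^T\!\!\int_s^T\bar F(\eta(s,t)-)\frac{dt}{q^+(t)}\,ds.$$
The substitution $x=\eta(s,t)$, $dx=dt/q^+(t)$, bounds the inner integral by $\mathbb E[Y]$. The first term vanishes if $\eta(0,T)=\infty$. Otherwise $\sigma=0$, and the same substitution bounds that term by $w$. Hence
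$$(1-\tilde\rho)(T-\sigma)\le w\,\mathbf 1_{\{\sigma=0\}}.$$
The choice of $T$ excludes $\sigma=0$, so $\sigma=T$. Thus $\eta(s,T)=\infty$ for all $s<T$, and (5) gives $q^+(T)=0$. ∎

**Remark 1.** With $1/0=\infty$, the zero function solves (2) at every load. This explains the hypothesis $q^-(t_0)>0$ in part (i). The appendix of [1] also takes the attained service to be infinite across an empty state, but Section 3.3 of [1] replaces the rate $1/r_S$ by $0$ wherever $y_S=0$. Under that convention Theorem 1 still holds, and for $\tilde\rho>1$ *every* solution satisfies $q^-(t)\ge ct$.

For part (ii), let $\xi$ be the last zero of $y_S$ in $[0,t]$, if there is one. The initial term and the part $s<\xi$ of the integral in (2) vanish at time $\xi$, and hence at time $t$. In the remaining part $\eta_S\ge\eta$, so (5) still holds.

For part (i), Lemma 1(a) uses only an upper bound on the rate, so it remains valid. Moreover, $y_S$ cannot vanish on an interval: class $S$ would receive no service there, and (2) would make $y_S$ positive. Each set $\{y_S>0\}$ is therefore open and dense, and so is their finite intersection. We can thus let $t_0\downarrow0$.

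**Remark 2.** The special cases discussed in [1] follow from the form $N/(d\,\mathbb E[Y])$ of the threshold for $\lambda$. For identical replicas of size $X$ it equals $N/(d\,\mathbb E[X])$.

For i.i.d. replicas, $Y$ is distributed as $g(E_d)$, where $E_d$ is exponential with rate $d$ and $g$ is the generalized inverse of $\Lambda(x)=-\log\mathbb P(X>x)$. If $X$ is New-Better-than-Used, meaning that $\Lambda$ is superadditive, then $g$ is subadditive. Now $E_d$ is distributed as a geometric sum of independent copies of $E_{d+1}$, with $(d+1)/d$ terms on average. Hence $d\,\mathbb E[g(E_d)]\le(d+1)\mathbb E[g(E_{d+1})]$, and the threshold is nonincreasing in $d$. For New-Worse-than-Used distributions the inequalities are reversed.

### 3.4. Stability conditions for the original stochastic system

We now prove Conjectures 1 and 2 of [1]. The classes and remaining replica sizes of the jobs present form a Markov process. Let $\tau$ be the first time the system is empty, and let $W$ be the sum of the initial residual sizes.

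**Theorem 2.** *The following holds for the original system and for both bounding systems.*

*(i) If $\tilde\rho>1$, then $\liminf_{t\to\infty}Q^-(t)/t\ge c>0$ almost surely, from every initial state.*

*(ii) If $\tilde\rho<1$, there is a constant $B$ such that $\mathbb E[\tau]\le B(1+W)$ for every initial state. The process has a unique stationary distribution, and converges to it in total variation from every initial state.*

Part (i) is contained in Lemma 1(b). For part (ii), a natural candidate for a Lyapunov function is $\int_0^\infty\max_jZ_j(t,x)\,dx$. However, when all coordinates are tied, an arrival raises their maximum with probability one rather than $d/N$. We therefore smooth the maximum.

*Proof of (ii).* Choose $\theta>0$ with $\tilde\rho(e^\theta-1)/\theta<1$, and put $C=(\log N)/\theta$. Since $\mathbb E[Y]<\infty$, there are $L>0$ and $\varepsilon>0$ with
$$\tilde\rho\,\frac{e^\theta-1}{\theta}+\lambda C\,\mathbb E[(Y-L)_+]\le1-2\varepsilon, \tag{6}$$
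where $x_+=\max\{x,0\}$. The function
$$f(z)=\frac1\theta\log\Bigl(\frac1N\sum_{j=1}^Ne^{\theta z_j}\Bigr)$$
is increasing in each coordinate, with $f(0)=0$ and $\max_jz_j-C\le f(z)\le\max_jz_j$.

Let $R(t)$ be the largest residual size, with $R=0$ in the empty state. Define
$$V(t)=\int_0^\infty f(Z(t,x))\,dx+C\,(R(t)-L)_+ .$$
Then $V\ge0$ and $V(0)\le(1+C)W$. Since jobs leave with residual size zero, $V$ is continuous between arrivals.

*Arrivals.* A new job adds the indicator vector $\mathbf 1_S$ to $Z(t,x)$ for $x<Y$. Each server belongs to $S$ with probability $d/N$, so Jensen's inequality gives
$$\mathbb E[f(z+\mathbf 1_S)]-f(z)\le\frac1\theta\log\Bigl(1+\frac dN(e^\theta-1)\Bigr)\le\frac dN\,\frac{e^\theta-1}{\theta}.$$
The second term of $V$ increases by at most $C(Y-L)_+$. The variables $S$ and $Y$ are independent of each other and of the past. By (6), arrivals therefore increase $V$ at an expected rate of at most $1-2\varepsilon$, in every state.

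*Service.* Consider an interval $[t,t+h]$ without arrivals or departures, in which the system is nonempty. By (1), every residual size falls by at least $\delta=h/Q^+$, and none reaches zero. Thus $Z(t+h,x)\le Z(t,x+\delta)$ for all $x\ge0$, and $Z(t,x)=Q$ for $x\le\delta$.

The integral in $V$ therefore falls by at least $\delta f(Q)\ge\delta(Q^+-C)_+$. The second term does not increase, and it falls by at least $C\delta$ if $R>L$ throughout. So service never increases $V$, and it decreases $V$ at rate at least $1-\varepsilon$ outside the set of states
$$\Gamma=\{Q^+\le C/\varepsilon,\ R\le L\}.$$

*Time spent in $\Gamma$.* Let $\kappa$ be the total time spent in $\Gamma$ before $\tau$, and put $b=LC/\varepsilon$. From a state in $\Gamma$, the system empties within time $b$ if no job arrives in that time. Hence
$$e^{-\lambda b}\,\mathbb P(\tau>u,\ \text{the state at time }u\text{ is in }\Gamma)\le\mathbb P(u<\tau\le u+b).$$
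Integrating over $u\ge0$ gives $\mathbb E[\kappa]\le be^{\lambda b}$.

Adding up the changes of $V$ until time $t\wedge\tau$, we obtain
$$0\le\mathbb E[V(t\wedge\tau)]\le V(0)+(1-2\varepsilon)\,\mathbb E[t\wedge\tau]-(1-\varepsilon)\bigl(\mathbb E[t\wedge\tau]-\mathbb E[\kappa]\bigr).$$
Rearranging and letting $t\to\infty$ yields
$$\varepsilon\,\mathbb E[\tau]\le(1+C)W+be^{\lambda b},$$
which is the required bound.

A busy period starts with $W=Y$, so it has finite mean. The process regenerates whenever it empties, and each cycle consists of an exponential idle period and an independent busy period. A regenerative process converges in total variation if its initial delay is almost surely finite and its cycle length has a density and finite mean. The limit does not depend on the delay [13, Chapter VI]. This limit is the unique stationary distribution. ∎

## 4. Conclusion

For identical PS servers, the threshold $\tilde\rho=1$ follows from the speed bounds (1) and from the fact that all servers see statistically identical input. The longest queue gives the sufficient condition and the shortest queue gives the necessary one. This holds for the fluid-limit models, with finite initial work in the stable case, and for the stochastic system.

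Like Lemmas 2 and 3 of [1], our results leave the case $\tilde\rho=1$ undecided. They also do not cover heterogeneous server speeds, where the two extreme queues no longer lead to the same threshold.

## Appendix A. Derivation of the fluid equation

We recover the identification of continuous fluid limits in [1, Theorem 1], with the convention $1/0=\infty$. The proof is a condensed form of the partition argument in [1, 9].

**Proposition 1.** *Consider the lowerbound or the upperbound system on the event (3). Suppose that, along a subsequence, the fluid-scaled class populations converge locally uniformly to continuous functions $y_S$. Suppose also that, for each $x\ge0$, the number of initial class-$S$ jobs with residual size above $x$, divided by $n$, tends to $y_S(0)\bar G(x)$. Then $(y_S)$ solves (2).*

*Proof.* Fix $S$ and let $\Psi(t)$ be the right side of the equation for $y_S(t)$ in (2). Clearly $\Psi(0)=y_S(0)$. Since $\eta_S(s,t)$ is nondecreasing in $t$,
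$$\Psi(t')\le\Psi(t)+\frac\lambda M(t'-t),\qquad t\le t'. \tag{7}$$
Let $r_S^n$ be the minimum, respectively the maximum, of $Q_j^n$ over $j\in S$, and put
$$\eta_S^n(s,t)=\int_{ns}^{nt}\frac{du}{\max\{r_S^n(u),1\}}.$$
A class-$S$ job with residual size $x$ at time $ns$ is present at time $nt$ exactly when $x>\eta_S^n(s,t)$.

First let $t>0$ and $r_S(t)>0$. We claim that $\eta_S^n(s,t)\to\eta_S(s,t)$ for all $s\le t$. If $r_S$ has no zero in $[s,t]$, this follows from uniform convergence. If $r_S(u_0)=0$ for some $u_0\in[s,t)$, then (3) gives $r_S(u)\le a(u-u_0)$ for $u\ge u_0$. In that case $\eta_S(s,t)=\infty$, and Fatou's lemma proves the claim.

Now apply the Riemann-sum argument of Lemma 2, with right endpoints for an upper bound and left endpoints for a lower bound. It gives
$$\Psi(t)\le y_S(t)\le\Psi^*(t),$$
where $\Psi^*$ is $\Psi$ with $\bar F$ and $\bar G$ replaced by their left limits.

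Where it is finite, $\eta_S$ is strictly monotone in each argument. Since $\bar F$ and $\bar G$ have only countably many jumps, the integrals in $\Psi$ and $\Psi^*$ agree, and the initial terms agree for all but countably many $t$. At an exceptional $t$, let $t'\downarrow t$ through nonexceptional times. By (7), $y_S(t)=\lim\Psi(t')\le\Psi(t)$. Thus $y_S=\Psi$ wherever $r_S>0$.

Finally, let $t>0$ and $r_S(t)=0$. Then $y_S(t)=0$, because $y_S\le r_S$. If $\eta_S(s,t)=\infty$ for all $s<t$, then $\Psi(t)=0$ as well. Otherwise $r_S>0$ on some interval $[s,t)$, by the argument above, and (7) gives $\Psi(t)\le\lim_{u\uparrow t}y_S(u)=0$. ∎
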